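# Sharp Uniqueness Thresholds and Rate-Independent Stability in Coupled Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Multi-technology AdopTion-opinion co-Evolution (MATE) model, in which $m\ge2$ technologies compete over a strongly connected network of communities, under the assumption of positive dissatisfaction rates. In each community $i$ we measure the feedback from adoption to opinions by two ratios. The ratio $r_i$ compares it with the opinions held in the absence of adoption, and $\sigma_i$ compares its effect on switching with the smallest dissatisfaction rate. We prove that the adoption-diffused equilibrium is unique if every community has $r_i\le8$ or $\sigma_i\le1$, and that for every $m\ge3$ neither constant can be increased. If $\min\{r_i,\sigma_i\}\le1/(22m)$ for all $i$, the equilibrium is asymptotically stable and attracts every trajectory that is not adoption-free. This bound improves to $1/14$ in communities whose total switching rate cannot exceed $1/2$. The ratio $r_i$ involves no adoption, switching or dissatisfaction rate. The stability condition and a weighted form of the uniqueness condition contain the previously known conditions. The exact constants for global convergence remain open.

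*Key words:* Social networks, opinion dynamics, innovation diffusion, multistability, small-gain conditions.

## 1 Introduction

The spread of a technology depends both on exposure to its users and on what people think of it. Exposure is the basis of contagion-type diffusion models (Bass 1969), while the formation of opinions is commonly described by averaging with persistent predispositions (Friedkin & Johnsen 1990). Coupling the two creates a feedback loop, which has been studied for products and for epidemics (Ruf et al. 2019, She et al. 2022). When several alternatives compete, such a loop can make the outcome depend on history. This effect is known in economics as lock-in (Katz & Shapiro 1986, Arthur 1989), and it also occurs for two viruses on a network (Ye et al. 2022, 2024). A basic question is how much feedback a market can bear before its long-run state stops being predictable.

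Alutto et al. (2026a) introduced the MATE model, which combines adoption, dissatisfaction, switching and opinion formation for $m\ge2$ technologies, building on their two-technology model (Alutto et al. 2026b). They proved that an *adoption-diffused equilibrium* (ADE) exists whenever the dissatisfaction rates are positive. They also gave sufficient conditions for uniqueness and for global convergence, which to our knowledge are the only ones available for $m\ge3$, and they observed multiple ADEs numerically.

These conditions are restrictive. If dissatisfaction and switching rates have orders $\delta$ and $\gamma$, uniqueness requires feedback of order $\delta^2$, and convergence requires feedback of order $\delta^2\gamma^3$. The convergence proof compares the sensitivity of a Markov chain with a lower bound on its mixing speed, as is usual for nonlinear Markov chains (Butkovsky 2014). Its condition therefore deteriorates when the rates are small.

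This paper makes three contributions, all under Assumption 1 below.

First, we prove uniqueness when each community satisfies $r_i\le8$ or $\sigma_i\le1$, where $r_i$ and $\sigma_i$ are the feedback ratios defined in (7) (Section 3.1). The first alternative holds regardless of the rates. The second allows feedback of order $\delta/\gamma$ regardless of the predispositions.

Second, we prove global asymptotic stability under conditions of the same form with smaller constants, which depend at most on $m$ (Section 3.2). No mixing time enters the proof.

Third, for every $m\ge3$ we construct models with at least three ADEs just beyond each uniqueness threshold (Section 3.3). The constants $8$ and $1$ are thus optimal. For $m\ge3$ and total switching rates at most $1/2$, the stability conditions are optimal up to an absolute factor.

Several of our tools are classical. The uniqueness proof uses a shifted version of the logarithmic metric of Thompson (1963). The stability proof uses the fact that a Markov chain made of short cycles satisfies a sector condition (Mathieu 2006, Lemma 2.12), together with square-function estimates of the kind used for Ritt operators (Le Merdy 2014). We prove the versions that we need. The examples follow the mutual-inhibition design of the toggle switch (Gardner et al. 2000).

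### 1.1 Notation

We write $\mathbf 1$ and $\mathbf 0$ for the vectors of ones and zeros, and $[z]_+=\max\{z,0\}$. Inequalities between vectors are entrywise. The indicator of a statement $E$ is $1_E$.

## 2 Model Description

We recall the model of Alutto et al. (2026a). Communities are indexed by $i\in\mathcal V=\{1,\dots,n\}$ and technologies by $k\in\mathcal K=\{1,\dots,m\}$, with $m\ge2$. Community $i$ has a fraction $s_i$ of susceptibles, a fraction $a_i^{[k]}$ of adopters of $k$, and a fraction $d_i^{[k]}$ of people dissatisfied with $k$. Its opinion of $k$ is $x_i^{[k]}$. Given a physical interaction matrix $W$ and a social interaction matrix $\widetilde W$, the dynamics is

$$s_i(t+1)=s_i-s_i\sum_k\beta_i^{[k]}x_i^{[k]}(Wa^{[k]})_i,\tag{1a}$$

$$a_i^{[k]}(t+1)=(1-\delta_i^{[k]})a_i^{[k]}+\beta_i^{[k]}x_i^{[k]}s_i(Wa^{[k]})_i+\gamma_i^{[k]}x_i^{[k]}\sum_{\ell\ne k}d_i^{[\ell]},\tag{1b}$$

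$$d_i^{[k]}(t+1)=d_i^{[k]}-d_i^{[k]}\sum_{\ell\ne k}\gamma_i^{[\ell]}x_i^{[\ell]}+\delta_i^{[k]}a_i^{[k]},\tag{1c}$$

$$x_i^{[k]}(t+1)=(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}+\lambda_i^{[k]}(\widetilde Wx^{[k]})_i+\xi_i^{[k]}(Wa^{[k]})_i,\tag{1d}$$

with right-hand sides evaluated at time $t$. Here $\beta$, $\gamma$ and $\delta$ are the adoption, switching and dissatisfaction rates. The parameter $p$ is the predisposition, $\lambda$ weighs social influence, and $\xi$ weighs the feedback from adoption.

The state $y=(s,a,d,x)$ lies in the set $\mathcal Y$ of points of $[0,1]^{(3m+1)n}$ with $s+\sum_k(a^{[k]}+d^{[k]})=\mathbf 1$. An ADE is an equilibrium in $\mathcal Y$ with $s=\mathbf 0$.

### 2.1 Preliminary assumptions and properties

We work under the hypotheses of the existence theorem of Alutto et al. (2026a).

**Assumption 1.**

(i) $W$ and $\widetilde W$ are row-stochastic, and $W$ is irreducible.

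(ii) For all $i,k$, we have $\beta_i^{[k]},\gamma_i^{[k]}\in(0,1)$ and $\delta_i^{[k]},p_i^{[k]}\in(0,1]$. Also $\lambda_i^{[k]},\xi_i^{[k]}\ge0$ and $\lambda_i^{[k]}+\xi_i^{[k]}<1$.

(iii) For all $i$, $\sum_k\beta_i^{[k]}\le1$ and $\sum_k\gamma_i^{[k]}\le1$.

Let $\Lambda^{[k]}=\operatorname{diag}(\lambda^{[k]})$ and $\Xi^{[k]}=\operatorname{diag}(\xi^{[k]})$, and set

$$\begin{aligned}x_{AF}^{[k]}&=(I-\Lambda^{[k]}\widetilde W)^{-1}(I-\Lambda^{[k]}-\Xi^{[k]})p^{[k]},\\ M^{[k]}&=(I-\Lambda^{[k]}\widetilde W)^{-1}\Xi^{[k]}W,\qquad \mu^{[k]}=M^{[k]}\mathbf 1.\end{aligned}\tag{2}$$

The vector $x_{AF}^{[k]}>\mathbf 0$ is the steady opinion when nobody adopts $k$. The vector $x_{AF}^{[k]}+\mu^{[k]}\le\mathbf 1$ is the steady opinion when everybody does.

Consider one community and omit its index. Given switching rates $c_k=\gamma^{[k]}x^{[k]}>0$, put $C=\sum_kc_k$ and $\theta_k=c_k/C$. With $s=0$, the stationary solution of (1b)–(1c) is

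$$g_k=\frac{c_k(1-\theta_k)}{\delta_k},\qquad \bar d=\frac1{1+\sum_kg_k},\qquad a_k=g_k\bar d,\qquad d_k=\theta_k\bar d.\tag{3}$$

Define $T:[0,1]^{nm}\to(0,1)^{nm}$ by letting $T_i^{[k]}(\hat a)$ be the value $a_k$ in (3) for community $i$ and the rates

$$c_\ell=\gamma_i^{[\ell]}\big(x_{AF}^{[\ell]}+M^{[\ell]}\hat a^{[\ell]}\big)_i.\tag{4}$$

We use the following facts from Alutto et al. (2026a, Proposition 1, Corollary 1, and Theorem 1 with its proof).

**Proposition 1.** *Let Assumption 1 hold. Then $\mathcal Y$ is forward invariant, $s(t)$ is nonincreasing, and an ADE exists. The ADEs correspond bijectively, through (3)–(4), to the fixed points of $T$.*

Let $\delta_{i,\min}=\min_k\delta_i^{[k]}$, $\gamma_{i,\min}=\min_k\gamma_i^{[k]}$, $\underline x_i=\min_k(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}$, and $\bar\mu^{[k]}=\max_i\xi_i^{[k]}/(1-\max_i\lambda_i^{[k]})$. Theorem 2 of the same paper gives uniqueness of the ADE if

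$$\frac{\bar\mu^{[k]}}{\delta_i^{[k]}}\Big(1+\frac1{2\delta_{i,\min}}\Big)<1\quad\text{for all }i,k.\tag{5}$$

Its Theorem 3 gives convergence from all states with $s(0)\ne\mathbf 1$ if

$$6\bar\mu^{[k]}<\underline x_i\,\delta_{i,\min}^2\gamma_{i,\min}^3\quad\text{for all }i,k.\tag{6}$$

We also need that the susceptibles disappear for any feedback strength. This is proved in Appendix A.

**Proposition 2.** *Let Assumption 1 hold. If $y(0)\in\mathcal Y$ and $s(0)\ne\mathbf 1$, then $s(t)\to\mathbf 0$.*

## 3 Equilibrium points and stability analysis

We treat uniqueness (Section 3.1), global stability (Section 3.2) and the optimality of the conditions (Section 3.3). Proofs are in Appendix B. For each community define

$$r_i=\max_k\frac{\mu_i^{[k]}}{x_{AF,i}^{[k]}},\qquad \sigma_i=\frac{\sum_k\gamma_i^{[k]}\mu_i^{[k]}}{\delta_{i,\min}},\qquad \bar c_i=\sum_k\gamma_i^{[k]}\big(x_{AF,i}^{[k]}+\mu_i^{[k]}\big).\tag{7}$$

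Thus adoption can multiply a steady opinion in community $i$ by at most $1+r_i$. It can raise the total switching rate by at most $\sigma_i\delta_{i,\min}$, up to the value $\bar c_i\le\sum_k\gamma_i^{[k]}\le1$.

### 3.1 Uniqueness of the adoption-diffused equilibrium

Put $\hat\delta_i^{[k]}=\min\{\delta_i^{[k]},2\delta_{i,\min}\}$.

**Theorem 1.** *Let Assumption 1 hold. If every community satisfies*

$$r_i\le8\quad\text{or}\quad\sigma_i\le1,$$

*then the ADE is unique. More generally, it is unique if there are vectors $w^{[k]}\ge\mathbf 1$ such that*

$$\sum_\ell\gamma_i^{[\ell]}\Big[(M^{[\ell]}w^{[\ell]})_i-8x_{AF,i}^{[\ell]}\Big]_+\le\hat\delta_i^{[k]}w_i^{[k]}\quad\text{for all }i,k.\tag{8}$$

**Remark 1.** The first statement is the case $w^{[k]}=\mathbf 1$ of the second. Different communities may satisfy different alternatives.

### 3.2 Global stability

**Theorem 2.** *Let Assumption 1 hold, and suppose that every community satisfies*

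$$\min\{r_i,\sigma_i\}\le\eta_i:=\max\Big\{\frac{\min\{1/2,\,1-\bar c_i\}}7,\ \frac1{22m}\Big\}.\tag{9}$$

*Then the ADE $y^\star$ is unique and asymptotically stable in $\mathcal Y$. Every trajectory with $s(0)\ne\mathbf 1$ converges to $y^\star$, uniformly over compact sets of such initial states.*

In particular, $\eta_i\ge1/(22m)$ always, and $\eta_i=1/14$ if $\bar c_i\le1/2$.

Since $\mu^{[k]}=(I-\Lambda^{[k]}\widetilde W)^{-1}\xi^{[k]}$ and this inverse is nonnegative, the local condition

$$\xi_i^{[k]}\le\rho\,(1-\lambda_i^{[k]}-\xi_i^{[k]})\,p_i^{[k]}\quad\text{for all }i,k\tag{10}$$

implies $r_i\le\rho$ for all $i$. This gives a test that does not involve the networks.

**Corollary 1.** *Let Assumption 1 and (10) hold. If $\rho\le8$, the ADE is unique. The conclusions of Theorem 2 hold if $\rho\le1/(22m)$, or if $\rho\le1/14$ and $\sum_k\gamma_i^{[k]}\le1/2$ for all $i$.*

The new conditions contain the earlier ones.

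**Proposition 3.** *Under Assumption 1, condition (5) implies (8) for suitable weights, and condition (6) implies (9).*

**Remark 2.** Multiply all switching and dissatisfaction rates by $h\in(0,1]$. This leaves $r_i$ and $\sigma_i$ unchanged and does not decrease $\eta_i$. In contrast, the feedback allowed by (5) and (6) vanishes like $h^2$ and $h^5$, respectively.

**Example 1.** Take $m=5$ and any admissible networks. Let $\gamma=0.1$, $\delta=0.05$, $\lambda=p=0.5$ and $\xi$ be common to all communities and technologies. The admissible range is $0\le\xi<0.5$, and $r_i=2\xi/(0.5-\xi)$. The conditions compare as follows.

| Property | Earlier condition requires | Corollary 1 applies for |
|---|---|---|
| Uniqueness | $\xi<1/440$ | $\xi\le0.4$ |
| Global convergence | $\xi<5.3\cdot10^{-8}$ | $\xi\le1/58$ |

### 3.3 Multiple equilibria beyond the thresholds

**Theorem 3.** *Let $m\ge3$.*

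*(i) For every $\rho>8$ there is a model with two communities that satisfies (10), hence $r_i\le\rho$ for all $i$, and has at least three ADEs.*

*(ii) For every $\rho>1$ there is a model with $\sigma_i\le\rho$ for all $i$ that has at least three ADEs.*

*These models satisfy Assumption 1 and $\bar c_i\le1/2$ for all $i$.*

**Remark 3.** Multiple ADEs rule out global convergence. Consider the models with a given $m\ge3$ and all $\bar c_i\le1/2$. The supremum of the bounds on $\max_ir_i$ that guarantee global convergence lies in $[1/14,8]$. For $\max_i\sigma_i$ it lies in $[1/14,1]$.

**Remark 4.** The case $n=2$, $m=3$ of Theorem 3(i) is the smallest possible. For $m=2$ the ADE is always unique (Alutto et al. 2026a, Proposition 4).

For $n=1$, every ADE satisfies $x^{[k]}=x_{AF}^{[k]}+\bar d\mu^{[k]}g_k(x)$, and $g_k$ is nondecreasing and homogeneous of degree one by (B.1). Take two ADEs, with opinions $x,x'$ and $\bar d\le\bar d'$. If $\tau=\max_kx^{[k]}/x'^{[k]}>1$, then
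$$x^{[k]}\le x_{AF}^{[k]}+\tau\bar d'\mu^{[k]}g_k(x')<\tau x'^{[k]}\quad\text{for all }k,$$
a contradiction. So $x\le x'$, which forces $\bar d=\bar d'$. Exchanging the two ADEs gives $x=x'$.

## 4 Conclusion

For the MATE model with positive dissatisfaction rates and $m\ge3$, the bounds $r_i\le8$ and $\sigma_i\le1$ are optimal thresholds for uniqueness of the ADE. Smaller bounds on the same two ratios give global asymptotic stability, however small the transition rates are.

Two questions remain. We have not determined the exact constants for global convergence, and we do not know whether the hypotheses of Theorem 1 suffice for it. We also do not know whether the dependence of (9) on $m$ is needed when $\bar c_i$ is close to one. It enters our proof because the population can then alternate almost periodically between adoption and dissatisfaction.

## Appendix A. Proofs of the results in Section 2

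### A.1 Proof of Proposition 2

For $t\ge1$ we have $x_i^{[k]}(t)\ge\underline x_i$. Hence all the products $\beta_i^{[k]}x_i^{[k]}(t)$ and $\gamma_i^{[k]}x_i^{[k]}(t)$ are at least some $\underline c\in(0,1)$.

Suppose that $s_j(t_0)<1$ with $t_0\ge1$, and put $\bar a_j=\sum_ka_j^{[k]}$. By (1b), $\bar a_j(t+1)\ge\underline c\sum_kd_j^{[k]}(t)$. Therefore
$$\bar a_j(t)+\bar a_j(t+1)\ge\underline c\,(1-s_j(t_0))\qquad(t\ge t_0),$$
and $\sum_t\bar a_j(t)=\infty$.

If $W_{ij}>0$, then (1a) gives $s_i(t+1)\le s_i(t)(1-\underline cW_{ij}\bar a_j(t))$, so $s_i(t)\to0$. The argument now applies with $i$ in place of $j$. By irreducibility it reaches every community, including $j$. ∎

## Appendix B. Proofs of the results in Section 3

### B.1 Proof of Theorem 1

We first bound the derivatives of (3) in one community. We then show that $T$ is a contraction in logarithmic coordinates.

Write $\partial_\ell=\partial/\partial c_\ell$. Differentiation gives

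$$\partial_kg_k=\frac{(1-\theta_k)^2}{\delta_k},\qquad \partial_\ell g_k=\frac{\theta_k^2}{\delta_k}\ \ (\ell\ne k),\qquad \sum_\ell c_\ell\,\partial_\ell g_k=g_k.\tag{B.1}$$

Fix $k$ and abbreviate $a=a_k$. Then

$$\partial_\ell a=\bar d\Big((1-a)\,\partial_\ell g_k-a\sum_{j\ne k}\partial_\ell g_j\Big),$$

which is a difference of two nonnegative terms. Bounding it by their sum, and using (B.1) and $\sum_{j\ne k}a_j=1-a-\bar d$, we obtain

$$\sum_\ell c_\ell|\partial_\ell a|\le2a(1-a)-a\bar d.\tag{B.2}$$

We can also bound it by the larger of the two terms. Since $\partial_\ell g_k\le1/\delta_k$ and $\sum_j\partial_\ell g_j\le2/\delta_{\min}$, this gives

$$\hat\delta_k|\partial_\ell a|\le\chi:=\bar d\max\{1,4a\}\le1.\tag{B.3}$$

The last inequality holds because $4a\bar d\le(a+\bar d)^2\le1$.

The coordinates $\log(8\hat a_j^{[\ell]}+w_j^{[\ell]})$ map $[0,1]^{nm}$ onto a compact box. In these coordinates, row $(i,k)$ of the Jacobian of $T$ has absolute sum $Z/(8a+w)$, where $a=T_i^{[k]}(\hat a)$, $w=w_i^{[k]}$ and

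$$\begin{aligned}Z&=\sum_\ell|\partial_\ell a|\,\gamma_i^{[\ell]}\big(M^{[\ell]}(8\hat a^{[\ell]}+w^{[\ell]})\big)_i\\&=\sum_\ell|\partial_\ell a|\Big(8c_\ell+\gamma_i^{[\ell]}\big((M^{[\ell]}w^{[\ell]})_i-8x_{AF,i}^{[\ell]}\big)\Big).\end{aligned}$$

By (B.2), (B.3) and (8), $Z\le16a(1-a)-8a\bar d+\chi w$. Since $w\ge1$, $\chi\le1$ and $\bar d\le1$,

$$8a+w-Z\ge(4a-1)^2+8a\bar d-\chi\ge\bar d\,(1+16a^2)-\chi>0.$$

The strict inequality uses $a>0$, which gives $1+16a^2>\max\{1,4a\}$.

All row sums are thus smaller than one, and by compactness uniformly so. The box is convex, so $T$ is a contraction for the maximum norm in these coordinates. It has a unique fixed point, and Proposition 1 gives uniqueness of the ADE.

Finally, take $w^{[k]}=\mathbf 1$. The left side of (8) is zero if $r_i\le8$, and it is at most $\delta_{i,\min}\le\hat\delta_i^{[k]}$ if $\sigma_i\le1$. ∎

### B.2 Proof of Theorem 2

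The proof has three parts. Lemma 1 bounds the variation in time of a return probability. Lemma 2 converts this into a bound on the response of one community to time-varying switching rates. A small-gain argument then closes the loop over the network.

For the two lemmas, fix $\delta_\ell\in(0,1]$ and $c_\ell>0$ with $C\le1$, and put $b_\ell=C-c_\ell$. Let $P$ be the stochastic matrix on the states $A_\ell,D_\ell$ $(\ell\in\mathcal K)$ whose nonzero off-diagonal entries are

$$P(A_\ell,D_\ell)=\delta_\ell,\qquad P(D_j,A_\ell)=c_\ell\quad(\ell\ne j).$$

It is irreducible, and it is aperiodic because $P(D_j,D_j)=1-b_j>0$. Its stationary law is $\pi(A_\ell)=a_\ell$, $\pi(D_\ell)=d_\ell$, as in (3). Note that $\delta_\ell a_\ell=b_\ell d_\ell$. Fix $k$ and set

$$h_t(z)=P^t(z,A_k),\qquad V=1+\sum_{t\ge0}|h_{t+1}(A_k)-h_t(A_k)|.$$

**Lemma 1.** *We have $2(1+V)<22m$. If $C\le1-\omega$ with $0<\omega\le1/2$, then also $2(1+V)<7/\omega$.*

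*Proof.* Inner products and norms are those of $L^2(\pi)$. Let $P^*$ be the adjoint of $P$, and let $\mathcal E(f)=\langle f,(I-P)f\rangle$.

*Step 1: a sector inequality.* The numbers $q_{j\ell}=d_jc_\ell=\bar dc_jc_\ell/C$ are symmetric, and $\delta_\ell a_\ell=\sum_{j\ne\ell}q_{j\ell}$. So the off-diagonal flow $\pi(z)P(z,z')$ is the sum, over unordered pairs $\{j,\ell\}$, of a flow $q_{j\ell}$ around the cycle
$$A_j\to D_j\to A_\ell\to D_\ell\to A_j.$$
Consequently,

$$\langle f',(I-P)f\rangle=\sum_{\{j,\ell\}}q_{j\ell}\,(f'_{j\ell})^\top(I-\Sigma)f_{j\ell},$$

where $f_{j\ell}\in\mathbb R^4$ is the restriction of $f$ to the cycle and $\Sigma$ is the cyclic shift. The matrix $I-\Sigma$ is normal. Each of its eigenvalues $0,2,1\pm\mathrm i$ has modulus at most $\sqrt2$ times its real part. Diagonalizing it, we get

$$|\langle f',(I-P)f\rangle|\le\tfrac1{\sqrt2}\big(\mathcal E(f')+\mathcal E(f)\big).\tag{B.4}$$

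From now on let $f$ be the indicator of $A_k$, so that $\|f\|^2=a_k$. We have

$$a_k\big(h_t(A_k)-h_{t+1}(A_k)\big)=\big\langle(P^*)^{\lfloor t/2\rfloor}f,\ (I-P)P^{\lceil t/2\rceil}f\big\rangle.$$

Suppose that $2\sum_{t\ge0}\mathcal E(R^tf)\le Ka_k$ for both $R=P$ and $R=P^*$. Summing (B.4) over $t$ then gives $V\le1+\sqrt2K$, that is,

$$2(1+V)\le4+2\sqrt2K.\tag{B.5}$$

It remains to find $K$.

*Step 2: two pointwise inequalities.* Fix $R\in\{P,P^*\}$. The matrix $P^*$ is stochastic and has the same diagonal as $P$. Its nonzero off-diagonal entries are
$$P^*(D_j,A_j)=b_j,\qquad P^*(A_j,D_\ell)=\delta_jc_\ell/b_j\quad(\ell\ne j).$$
Put $f_t=R^tf$ and $v_t=f_{t+1}-f_t$, and define

$$S(z)=\sum_{t\ge0}v_t(z)^2,\qquad N(z)=\sum_{t\ge0}\big(R(f_t^2)(z)-f_{t+1}(z)^2\big).$$

Both sums are finite, since $R^t$ converges geometrically. Write $S_A=a_k^{-1}\sum_\ell a_\ell S(A_\ell)$ and $S_D=a_k^{-1}\sum_\ell d_\ell S(D_\ell)$, and define $N_A,N_D$ in the same way. Telescoping gives $N_A+N_D\le1$.

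The $t$-th term of $N(z)$ is the variance of $f_t$ after one step from $z$. This random variable has mean $f_{t+1}(z)$, and it equals $f_t(z)$ on an event of probability $R(z,z)$. Cauchy–Schwarz on the complementary event, summed over $t$, gives

$$R(z,z)S(z)\le(1-R(z,z))N(z).\tag{B.6}$$

Since $v_{t+1}=Rv_t$, Jensen's inequality gives

$$S(z)\le v_0(z)^2+(RS)(z).\tag{B.7}$$

Sum (B.7) over the states $A_\ell$ with weights $a_\ell$. We have $v_0(A_\ell)=-\delta_k1_{\ell=k}$, and stationarity gives $\sum_\ell a_\ell R(A_\ell,D_j)=d_jb_j$. Hence

$$\sum_\ell a_\ell\delta_\ell S(A_\ell)\le a_k+\sum_jd_jb_jS(D_j).$$

By (B.6), $\sum_\ell a_\ell(1-\delta_\ell)S(A_\ell)\le a_kN_A$. Adding the two bounds yields $S_A\le1+N_A+CS_D$.

Finally, $2\mathcal E(f_t)=\|f_t\|^2-\|f_{t+1}\|^2+\|v_t\|^2$. Therefore

$$\frac2{a_k}\sum_t\mathcal E(f_t)\le1+S_A+S_D\le2+N_A+(1+C)S_D.\tag{B.8}$$

*Step 3: the case $C\le1-\omega$.* Here $R(D_j,D_j)\ge\omega$, so (B.6) gives $S_D\le N_D(1-\omega)/\omega$. Since $(2-\omega)(1-\omega)/\omega\ge1$, the right side of (B.8) is at most

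$$2+\frac{(2-\omega)(1-\omega)}\omega\le\frac2\omega-\frac12.$$

By (B.5), $2(1+V)\le4-\sqrt2+4\sqrt2/\omega<7/\omega$, using $\omega\le1/2$.

*Step 4: the general case.* Write $S_j=S(D_j)$ and $\bar S=\sum_j\theta_jS_j$. For both choices of $R$,
$$\sum_\ell R(D_j,A_\ell)R(A_\ell,D_{j'})/\delta_\ell=c_{j'}1_{j'\ne j}.$$
Applying (B.7) at $D_j$ and then at each $A_\ell$ therefore gives

$$b_jS_j\le e_j+\sum_{\ell\ne j}c_\ell S_\ell,\qquad e_j:=v_0(D_j)^2+\sum_\ell R(D_j,A_\ell)\frac{v_0(A_\ell)^2}{\delta_\ell}.$$

Equivalently, $u_j:=e_j+C(\bar S-S_j)\ge0$. Because $d_j=\theta_j\bar d$, we have $\sum_jd_j(\bar S-S_j)=0$. Stationarity then gives

$$\sum_jd_ju_j=\sum_jd_je_j=\|v_0\|^2\le2a_k,$$

where the last bound holds since $f$ and $Rf$ are nonnegative and $\|Rf\|\le\|f\|$. Using $1-b_j=1-C+C\theta_j$, we deduce

$$\sum_jd_j(1-b_j)(\bar S-S_j)=\sum_jd_j\theta_jC(\bar S-S_j)\le\sum_jd_j\theta_ju_j\le2a_k.$$

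By (B.6), $\sum_jd_j(1-b_j)S_j\le a_kN_D$. Moreover,
$$\sum_j\theta_j(1-b_j)=1-C+C\sum_j\theta_j^2\ge\frac1m.$$
It follows that $S_D=\bar d\bar S/a_k\le m(N_D+2)$.

By (B.8) we may take $K=2+6m$. Then (B.5) gives $2(1+V)\le4+4\sqrt2+12\sqrt2\,m$, which is less than $22m$ for $m\ge2$. ∎

**Lemma 2.** *Let $(a_\ell(t),d_\ell(t))_\ell$, $t\in\mathbb Z$, be probability vectors that satisfy (1b)–(1c) with $s=0$ and with rates $c_\ell(t)\ge0$ in place of $\gamma^{[\ell]}x^{[\ell]}(t)$. Suppose that one of the following holds:*

*(a) $|c_\ell(t)-c_\ell|\le\epsilon\,c_\ell(t)$ for all $\ell$ and $t$;*

*(b) $\sum_\ell\sup_t|c_\ell(t)-c_\ell|\le\epsilon\,\delta_{\min}$.*

*Then $|a_k(t)-a_k|\le2(1+V)\epsilon$ for all $t$.*

*Proof.* We use power series $\Phi=\sum_\tau\Phi_\tau\zeta^\tau$. Write $|\Phi|=\sum_\tau|\Phi_\tau|\zeta^\tau$ and $\|\Phi\|_1=\sum_\tau|\Phi_\tau|$. If $\|\Phi\|_1<\infty$, then $\Phi$ acts on bounded sequences by $(\Phi\varphi)(t)=\sum_\tau\Phi_\tau\varphi(t-\tau)$. Let

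$$E_\ell=\frac1{1-(1-\delta_\ell)\zeta},\qquad G=\frac{C\zeta}{1-(1-C)\zeta}.$$

Both have nonnegative coefficients, with $\|E_\ell\|_1=1/\delta_\ell$ and $\|G\|_1=1$.

*Step 1: the displaced mass.* Compared with one step of $P$, the actual step adds $\varphi_\ell^+(t)$ to $A_\ell$ and removes $\varphi_\ell^-(t)$ from $D_\ell$, where

$$\varphi_\ell^+(t)=(c_\ell(t)-c_\ell)\sum_{j\ne\ell}d_j(t),\qquad \varphi_\ell^-(t)=d_\ell(t)\sum_{j\ne\ell}(c_j(t)-c_j).$$

Note that $\sum_\ell\varphi_\ell^+=\sum_\ell\varphi_\ell^-$. We claim that, at all times,

$$\sum_\ell E_\ell|\varphi_\ell^+|\le\epsilon,\qquad E_\ell|\varphi_\ell^-|\le\epsilon\quad\text{for each }\ell.\tag{B.9}$$

Under (b), this follows from $\|E_\ell\|_1\le1/\delta_{\min}$.

Under (a), we have $|\varphi_\ell^\pm|\le\epsilon J_\ell^\pm$, where $J_\ell^+$ is the actual flow into $A_\ell$ and $J_\ell^-$ is the actual flow out of $D_\ell$. By (1b)–(1c),

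$$J_\ell^+(t)=a_\ell(t+1)-(1-\delta_\ell)a_\ell(t),\qquad J_\ell^-(t)=d_\ell(t)-d_\ell(t+1)+\delta_\ell a_\ell(t).$$

Summation by parts gives $(E_\ell J_\ell^+)(t)=a_\ell(t+1)$ and

$$(E_\ell J_\ell^-)(t)=\delta_\ell\sum_{\tau\ge0}(1-\delta_\ell)^\tau\big(a_\ell(t-\tau)+d_\ell(t-\tau)\big)-d_\ell(t+1)\le1.$$

This proves (B.9).

*Step 2: the response of the chain.* Let $H_z=\sum_\tau h_\tau(z)\zeta^\tau$ and $U_z=(1-\zeta)H_z$. Decomposing at the first visit to $A_k$ shows that $H_z$ is $H_{A_k}$ times a probability generating function. Hence $\|U_z\|_1\le\|U_{A_k}\|_1=V$ for every state $z$.

The recursion $h_{\tau+1}=Ph_\tau$ gives

$$H_{A_\ell}-H_{D_\ell}=E_\ell\,(1_{\ell=k}-U_{D_\ell}),\qquad (1-\theta_\ell G)H_{D_\ell}=G\sum_{j\ne\ell}\theta_jH_{A_j}.$$

Put $H_0=G\sum_j\theta_jH_{A_j}$. The second identity says that $H_{D_\ell}-H_0=-\theta_\ell G(H_{A_\ell}-H_{D_\ell})$. Combining the two identities, we find

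$$H_{D_\ell}-H_0=-\theta_\ell\,G\,(1_{\ell=k}-U_{D_\ell})\,E_\ell,\tag{B.10}$$

$$H_{A_\ell}-H_0=\Big(1_{\ell=k}(1-\theta_kG)-G\sum_{j\ne\ell}\theta_jU_{A_j}\Big)E_\ell.\tag{B.11}$$

The series $U_{A_k}$ has constant term $1$. So, for every $\ell$, the coefficients of the bracket in (B.11) are dominated in absolute value by those of the single series

$$B=1+G\sum_j\theta_j|U_{A_j}|,\qquad\|B\|_1\le1+V.$$

*Step 3: conclusion.* Iterate the dynamics from time $t_0$ and let $t_0\to-\infty$. Since every row of $P^\tau$ tends to $\pi$,

$$a_k(t+1)-a_k=\sum_{\tau\ge0}\sum_\ell\big(h_\tau(A_\ell)\varphi_\ell^+(t-\tau)-h_\tau(D_\ell)\varphi_\ell^-(t-\tau)\big).$$

As $\sum_\ell(\varphi_\ell^+-\varphi_\ell^-)=0$, we may subtract the $\tau$-th coefficient of $H_0$ from every $h_\tau(z)$. Thus

$$a_k(t+1)-a_k=\sum_\ell\big((H_{A_\ell}-H_0)\varphi_\ell^+\big)(t)-\sum_\ell\big((H_{D_\ell}-H_0)\varphi_\ell^-\big)(t).$$

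By (B.11) and (B.9), the first sum is at most $\big(B\sum_\ell E_\ell|\varphi_\ell^+|\big)(t)\le(1+V)\epsilon$ in absolute value. By (B.10) and (B.9), the second is at most $\sum_\ell\theta_\ell(1+V)\epsilon=(1+V)\epsilon$ in absolute value. ∎

*Proof of the theorem.* Since $\eta_i<1$, Theorem 1 shows that the ADE $y^\star$ is unique. Let $F$ be the map (1). For $\varepsilon\in(0,1)$, put

$$\mathcal X=\{y\in\mathcal Y:\min_is_i\le1-\varepsilon\},\qquad\Omega=\bigcap_{t\ge0}F^t(\mathcal X).$$

The set $\mathcal X$ is a compact, forward invariant neighborhood of $y^\star$ in $\mathcal Y$. By compactness $F(\Omega)=\Omega$, so every point of $\Omega$ lies on a trajectory in $\Omega$ defined for all $t\in\mathbb Z$. By Proposition 2 and Dini's theorem, $s(t)\to\mathbf 0$ uniformly on $\mathcal X$. Hence $s=\mathbf 0$ on $\Omega$.

Let $\mathcal D=\max_{y\in\Omega}\|a-a^\star\|_\infty$. Along a two-sided trajectory in $\Omega$, (1d) gives

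$$x^{[k]}(t)=x_{AF}^{[k]}+\sum_{\tau\ge0}(\Lambda^{[k]}\widetilde W)^\tau\,\Xi^{[k]}Wa^{[k]}(t-1-\tau).$$

Therefore $x^{[k]}(t)\ge x_{AF}^{[k]}$, and $|x^{[k]}(t)-x^{[k]\star}|\le\mathcal D\mu^{[k]}$ entrywise.

In community $i$, take $c_\ell=\gamma_i^{[\ell]}x_i^{[\ell]\star}$ and $c_\ell(t)=\gamma_i^{[\ell]}x_i^{[\ell]}(t)$. Hypothesis (a) of Lemma 2 holds with $\epsilon=r_i\mathcal D$, and hypothesis (b) holds with $\epsilon=\sigma_i\mathcal D$. Since $C\le\bar c_i$, Lemma 1 shows that the corresponding constants $V_i^{[k]}$ satisfy $2(1+V_i^{[k]})<1/\eta_i$. Thus

$$\mathcal D\le q\,\mathcal D,\qquad q:=\max_{i,k}\,2(1+V_i^{[k]})\min\{r_i,\sigma_i\}<1.$$

So $\mathcal D=0$, and then $x=x^\star$ on $\Omega$. Each community therefore follows its constant chain $P$ for all $t\in\mathbb Z$, which forces $d=d^\star$. We conclude that $\Omega=\{y^\star\}$.

The nested compact sets $F^t(\mathcal X)$ thus shrink to $y^\star$, so convergence is uniform on $\mathcal X$. Together with the continuity of $F$, this gives Lyapunov stability. Finally, every compact set of states with $s\ne\mathbf 1$ lies in $\mathcal X$ for some $\varepsilon$. ∎

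### B.3 Proof of Proposition 3

The row sums of $M^{[k]}$ are at most $\bar\mu^{[k]}$.

Assume (5), and take $w_i^{[k]}=1/\hat\delta_i^{[k]}\ge1$. Since $\delta_i^{[k]}\le1$,

$$w_i^{[k]}=\max\Big\{\frac1{\delta_i^{[k]}},\frac1{2\delta_{i,\min}}\Big\}\le\frac1{\delta_i^{[k]}}\Big(1+\frac1{2\delta_{i,\min}}\Big).$$

Hence $M^{[k]}w^{[k]}\le\mathbf 1$. The left side of (8) is then at most $\sum_\ell\gamma_i^{[\ell]}\le1$, and the right side equals $1$.

Now assume (6). Since $x_{AF,i}^{[k]}\ge\underline x_i$ and $\gamma_{i,\min}\le1/m$, we get $r_i<1/(6m^3)\le1/(24m)<\eta_i$. ∎

### B.4 Proof of Theorem 3

In both constructions, technologies 1 and 2 inhibit each other, while technology 3 is attractive but is abandoned at once.

Let $\varepsilon>0$ be small. Set all $\beta_i^{[k]}$ and $\gamma_i^{[k]}$ equal to $\gamma=1/(2m)$, so that $\bar c_i\le1/2$. For $k\ge3$, take $\lambda_i^{[k]}=\xi_i^{[k]}=0$ and $\delta_i^{[k]}=1$, with $p_i^{[3]}=1$ and $p_i^{[k]}=\varepsilon$ for $k\ge4$.

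The opinions of technologies 1 and 2 will have the form $x^{[k]}=\varepsilon X^{[k]}$ with $X^{[k]}$ bounded. Then (3) gives

$$g_k=\frac{\gamma\varepsilon}{\delta_k}X^{[k]}(1+O(\varepsilon))\quad(k=1,2),\qquad g_k=O(\varepsilon)\quad(k\ge3).\tag{B.12}$$

**(i)** Take $n=2$ and $W=\widetilde W=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Give community 1 the following parameters.

| Technology | $\lambda$ | $\xi$ | $p$ | $\delta$ |
|---|---|---|---|---|
| 1 | $1-\varepsilon$ | $0$ | $\varepsilon$ | $3\gamma\varepsilon^2$ |
| 2 | $0$ | $\rho\varepsilon$ | $\varepsilon/(1-\rho\varepsilon)$ | $\gamma\varepsilon^2$ |

Community 2 has the same parameters with technologies 1 and 2 exchanged. Assumption 1 and (10) hold for small $\varepsilon$.

All equilibrium opinions are determined by $u=a_1^{[1]}$ and $v=a_2^{[2]}$. In community 1 they are
$$X^{[1]}=1+(1-\varepsilon)\rho u,\qquad X^{[2]}=1+\rho v,$$
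and community 2 is symmetric. So the ADEs correspond to the fixed points of a map $T_\varepsilon(u,v)$.

Write $a_k=\varepsilon g_k/(\varepsilon+\sum_j\varepsilon g_j)$. This shows that $T_\varepsilon$ is rational in $(u,v,\varepsilon)$ and, by (B.12), regular at $\varepsilon=0$, with

$$T_0(u,v)=\Big(\frac z{z+3},\ \frac1{1+3z}\Big),\qquad z=\frac{1+\rho u}{1+\rho v}.$$

The fixed points of $T_0$ correspond to the positive solutions of $z=\psi(z)$, where

$$\psi(z)=\frac{((1+\rho)z+3)(1+3z)}{(z+3)(3z+1+\rho)}.$$

A direct expansion gives

$$z-\psi(z)=\frac{(z-1)\big(3z^2-(2\rho-10)z+3\big)}{(z+3)(3z+1+\rho)}.$$

For $\rho>8$, the numerator has three simple positive roots. Since $T_0$ factors through the scalar $z$, we have $\det(I-DT_0)=1-\psi'(z)\ne0$ at each of the three fixed points. By the implicit function theorem, they persist for small $\varepsilon>0$.

**(ii)** Write $\rho=\alpha_1+\alpha_2$ with $\alpha_1>1$ and $\alpha_2>0$, and put $\kappa(v)=(1+\alpha_2v)/\alpha_1$. As $\kappa(0)<1$, we can choose $0<v_-<v_0<v_+<1$ with $\kappa(v_+)<1-v_+$. For an integer $L\ge2$, define the decreasing function $\phi:[0,1]\to(0,1)$ by

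$$\frac1{\phi(v)}=\sum_{j=0}^{L-1}\kappa(v)^j+\Big(\frac{\kappa(v)}{\kappa(v_0)}\Big)^L.$$

As $L\to\infty$, we have $\phi(v_-)\to1-\kappa(v_-)>v_+$ and $\phi(v_+)\to0$. Fix $L$ such that $\phi(v_-)>v_+$ and $\phi(v_+)<v_-$. Then

$$\phi(\phi(v_-))<v_-,\qquad\phi(\phi(v_+))>v_+.\tag{B.13}$$

Take $n=2L$, and let $W$ be the directed ring $W_{j,j-1}=1$, with indices modulo $2L$. Let $\widetilde W_{j,1}=1$ for $j\le L$ and $\widetilde W_{j,L+1}=1$ for $j>L$. Set $\delta_j^{[1]}=\delta_j^{[2]}=\gamma\varepsilon$ for all $j$, and put $u_0=\kappa(v_0)^L$. The remaining parameters are as follows.

| Community | Technology | $\lambda$ | $\xi$ | $p$ |
|---|---|---|---|---|
| $1$ | 1 | $0$ | $0$ | $\varepsilon\alpha_1u_0$ |
| $1$ | 2 | $0$ | $\varepsilon\alpha_2$ | $\varepsilon^2$ |
| $2,\dots,L$ | 1 | $0$ | $\varepsilon\alpha_1$ | $\varepsilon^2$ |
| $2,\dots,L$ | 2 | $1-\varepsilon$ | $0$ | $\varepsilon^2$ |

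Community $L+j$ has the parameters of community $j$ with technologies 1 and 2 exchanged. Assumption 1 holds for small $\varepsilon$. For $j\le L$ we have $\mu_j^{[1]}\le\varepsilon\alpha_1$ and $\mu_j^{[2]}\le\varepsilon\alpha_2$. By symmetry, $\sigma_j\le\rho$ for all $j$.

Put $v=a_{2L}^{[2]}$ and $u_j=a_j^{[1]}$ for $1\le j\le L$. At equilibrium, community $j\le L$ has
$$X^{[1]}=\alpha_1u_{j-1}+O(\varepsilon),\qquad X^{[2]}=\alpha_2v+O(\varepsilon).$$
Thus $v$ determines the equilibrium states of communities $1,\dots,L$ successively. By (B.12),

$$u_j=\frac{\alpha_1u_{j-1}}{1+\alpha_1u_{j-1}+\alpha_2v}+O(\varepsilon),$$

uniformly in $v\in[0,1]$. At $\varepsilon=0$ this recursion reads $1/u_j=1+\kappa(v)/u_{j-1}$, which gives $u_L=\phi(v)$. Hence $u_L=\phi_\varepsilon(v)$ for a continuous function $\phi_\varepsilon:[0,1]\to(0,1)$ that converges uniformly to $\phi$ as $\varepsilon\to0$.

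By symmetry, the second half of the ring imposes $v=\phi_\varepsilon(u_L)$. So the ADEs correspond to the fixed points of $\phi_\varepsilon\circ\phi_\varepsilon$. For small $\varepsilon$, the inequalities (B.13) also hold for $\phi_\varepsilon$. The intermediate value theorem then gives a fixed point in each of the intervals $(0,v_-)$, $(v_-,v_+)$ and $(v_+,1)$. ∎
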